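# A Short Proof of the Convergence Rates of Distribution-Agnostic MAML

Claude

*Autonomous unpublished manuscript*

## Abstract

Collins, Mokhtari and Shakkottai [2020a] analyzed projected stochastic gradient descent-ascent on a worst-case version of the Model-Agnostic Meta-Learning (MAML) objective. They obtained a complexity of $O(1/\epsilon^2)$ for convex problems and of $O(\max\{1/\epsilon^5,1/\delta^5\})$ for nonconvex problems, with or without constraints. We give a short, self-contained proof of all three results for the same algorithm. It rests on one variance calculation, one regret bound and one descent inequality. The unconstrained case needs no argument of its own: if the constrained inequality is written with the actual gradient variance, its non-vanishing noise term cancels when the constraint is removed. The proof also drops two assumptions and corrects one constant.

## 1 Introduction

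MAML [Finn et al., 2017] looks for an initialization from which one gradient step fits a new task well on average. The distribution-agnostic variant (DA-MAML) of Collins et al. [2020a] replaces the average over $m$ tasks by the worst mixture:

$$\min_{w\in W}\ \max_{p\in\Delta}\ \sum_{i=1}^m p_iF_i(w). \tag{1}$$

Here $F_i$ is the loss on task $i$ after adaptation and $\Delta$ is the probability simplex. Their main result consists of three convergence theorems, whose proofs take seven appendices and import two facts from Ghadimi et al. [2016]. The length has three sources.

1. **Task counts.** The two stochastic gradients are analyzed separately, by conditioning on how often each task is drawn.
2. **Two regret arguments.** The duality gap in the convex case and the guarantee on $p$ in the nonconvex case are derived independently.
3. **Two descent arguments.** The constrained bound has a noise term that does not shrink with the step size. It appears too weak for the unconstrained theorem, which therefore gets its own proof.

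*Can each of these calculations be done just once, without weakening the result?*

**Contributions.** We show that they can.

- Both stochastic gradients come from a single estimator of $F_i$. One variance identity bounds all their moments, with no task counts (Lemma 1).
- One regret bound, stated for a random comparison point, gives both the duality gap and the guarantee on $p$ (Lemma 2).
- One descent inequality holds for every closed convex $W$ and all step sizes (Proposition 1). Its noise term is exactly the variance contained in its left side when $W=\mathbb R^d$. The unconstrained theorem follows by subtraction.

Section 5.3 compares our statements with the original ones, including two places where the printed constants need correction.

## 2 Related Work

The closest work is Collins et al. [2020a] and its conference version [Collins et al., 2020b], which treats an empirical objective and keeps the three separate theorems. We know of no shorter proof of these results in the literature.

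Our individual tools are classical. The telescoping regret bound is due to Zinkevich [2003], and its use for stochastic saddle points follows Nemirovski et al. [2009]. We bound the accumulated noise by Cauchy–Schwarz, as Collins et al. do following Mohri et al. [2019]. Comparison points that depend on the trajectory appear in Yang et al. [2022] and Neu and Okolo [2024].

In the nonconvex setting, Ghadimi and Lan [2013] analyzed unconstrained stochastic gradient descent, and Ghadimi et al. [2016] analyzed the projected method. Our Lemma 2(b) is the Euclidean case of a step in the proof of the latter paper's Theorem 2, and we reprove it. Treating the motion of $p$ as a perturbation of descent in $w$ is the idea of Qian et al. [2019]. The smoothness calculation for $F_i$ goes back to Finn et al. [2019]. Our contribution is the reduction to a single calculation of each kind.

Moreau envelopes give another way to treat constrained and unconstrained problems together [Davis and Drusvyatskiy, 2018], and they extend to min-max problems [Lin et al., 2020]. That route introduces an auxiliary proximal problem and a different stationarity measure. Recent work on nonconvex-concave problems studies smoothed or extragradient methods [Li et al., 2026, Zhang et al., 2026], whereas the theorems here concern plain descent-ascent.

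## 3 Problem Formulation

Task $i\in[m]$ has a data distribution $Q_i$, a twice differentiable sample loss $\hat f_i(\cdot,\theta)$ and a population loss $f_i$. For an inner step size $\alpha\ge0$, put

$$F_i(w):=\mathbb E_{\theta\sim Q_i}\,f_i\big(w-\alpha\nabla\hat f_i(w,\theta)\big),\qquad \phi(w,p):=\langle p,F(w)\rangle,$$

where $F=(F_1,\dots,F_m)$. The set $W\subseteq\mathbb R^d$ is nonempty, closed and convex. The partial gradients of $\phi$ are $g_w=\sum_ip_i\nabla F_i(w)$ and $g_p=F(w)$.

Vector norms are Euclidean, matrix norms are operator norms, and $\operatorname{Var}Y:=\mathbb E\|Y-\mathbb EY\|^2$. We write $\Pi_X$ for the projection onto a closed convex set $X$.

## 4 Algorithm

In each iteration, DA-MAML draws tasks $I_1,\dots,I_C$ independently and uniformly. For each $k$ it then draws $D$ independent pairs $(\theta_{kj},\theta'_{kj})$ from $Q_{I_k}\times Q_{I_k}$. Define

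$$\hat F_i(w):=\frac1C\sum_{k=1}^C m\,\mathbf 1\{I_k=i\}\cdot\frac1D\sum_{j=1}^D\hat f_i\big(w-\alpha\nabla\hat f_i(w,\theta_{kj}),\,\theta'_{kj}\big). \tag{2}$$

By the chain rule, the stochastic gradients of Collins et al. [2020a] are

$$\hat g_w=\sum_{i=1}^mp_i\nabla\hat F_i(w),\qquad \hat g_p=\big(\hat F_1(w),\dots,\hat F_m(w)\big).$$

A superscript $t$ denotes evaluation at $(w^t,p^t)$ with fresh samples. From any $w^1\in W$ and the uniform vector $p^1$, the algorithm iterates

$$w^{t+1}=\Pi_W(w^t-\eta_w\hat g_w^t),\qquad p^{t+1}=\Pi_\Delta(p^t+\eta_p\hat g_p^t).$$

It has two output rules.

- **Case T1 (convex).** Return the averages $\bar w,\bar p$ of the first $T$ iterates.
- **Case T2 (nonconvex).** Return $(w^\tau,p^\tau)$, where $\tau$ is uniform on $[T]$ and independent of the run.

## 5 Theoretical Results

The losses are evaluated at the adapted points $w-\alpha\nabla\hat f_i(w,\theta)$, $w\in W$. The assumptions must therefore hold there too, as the original proofs implicitly require. Let $U$ be a convex set containing $W$ and these points.

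**Assumption 1 (Unbiased samples).** On $U$, we have $\mathbb E\hat f_i(\cdot,\theta)=f_i$ and $\mathbb E\nabla\hat f_i(\cdot,\theta)=\nabla f_i$ for every $i$.

**Assumption 2.** For every $i$ and all $u,v\in U$:

1. $|f_i(u)|\le B$ and $\|\nabla f_i(u)\|\le L$.
2. $\|\nabla^2\hat f_i(u,\theta)\|\le M$ for all $\theta$.
3. $\operatorname{Var}\hat f_i(u,\theta)\le\sigma^2$ and $\operatorname{Var}\nabla\hat f_i(u,\theta)\le\sigma_R^2$.
4. $\mathbb E\|\nabla^2\hat f_i(u,\theta)-\nabla^2\hat f_i(v,\theta)\|\le H\|u-v\|$.

Both assumptions are in force throughout. Set

$$a:=1+\alpha M,\qquad \tilde M:=a^2M+\alpha LH,\qquad V(b,s):=\frac1C\Big[(m-1)b^2+\frac mD(b^2+s^2)\Big],$$

$$\sigma_w^2:=V(aL,a\sigma_R),\qquad \hat G_w^2:=a^2L^2+\sigma_w^2,\qquad \hat G_p^2:=m\big(B^2+V(B,\sigma)\big).$$

**Lemma 1.** *On $W$, $|F_i|\le B$ and $\nabla F_i$ is $\tilde M$-Lipschitz. At each point of $W\times\Delta$, the estimates $\hat g_w,\hat g_p$ are unbiased for $g_w,g_p$, and*

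$$\operatorname{Var}\hat g_w\le\sigma_w^2,\qquad \mathbb E\|\hat g_w\|^2\le\hat G_w^2,\qquad \mathbb E\|\hat g_p\|^2\le\hat G_p^2.$$

Nothing else about MAML is used, so these constants may be replaced by larger ones in what follows. The next lemma applies to $w$ with directions $\hat g_w^t$ and to $p$ with directions $-\hat g_p^t$.

**Lemma 2.** *Let $X$ be closed and convex, fix $x^1\in X$ and $\eta>0$, and let $x^{t+1}=\Pi_X(x^t-\eta\hat g^t)$, where $\mathbb E\|\hat g^t\|^2\le G^2$. Let $g^t$ be the conditional mean of $\hat g^t$ given the past. Put $\xi^t:=\hat g^t-g^t$ and $\bar g^t:=(x^t-x^{t+1})/\eta$.*

*(a) For every bounded random point $u\in X$, which may depend on the whole run,*

$$\mathbb E\,\frac1T\sum_{t=1}^T\langle g^t,x^t-u\rangle\le\frac{\mathbb E\|x^1-u\|^2}{2\eta T}+\frac{\eta G^2}2+G\sqrt{\frac{\operatorname{Var}u}{T}}. \tag{3}$$

*(b) For every $t$, $\ \mathbb E\|\bar g^t\|^2\le\mathbb E\langle g^t,\bar g^t\rangle+\mathbb E\|\xi^t\|^2$.*

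The proofs are in the appendices.

### 5.1 Convex setting

Taking $u$ in (3) to be each player's best response bounds the duality gap.

**Theorem 1.** *Let each $F_i$ be convex on $W$, and let $W$ lie in a ball of radius $R_W$. With $\eta_w=2R_W/(\hat G_w\sqrt T)$ and $\eta_p=2/(\hat G_p\sqrt T)$,*

$$\mathbb E\Big[\max_{p\in\Delta}\phi(\bar w,p)-\min_{w\in W}\phi(w,\bar p)\Big]\le\frac{3R_W\hat G_w+3\hat G_p}{\sqrt T}.$$

An iteration costs $O(CD)$ sample evaluations. For fixed $C$ and $D$, an expected gap of $\epsilon$ therefore costs $O(1/\epsilon^2)$.

### 5.2 Nonconvex setting

As in the original theorems, progress is measured by

$$\bar g^t:=\frac{w^t-w^{t+1}}{\eta_w}\qquad\text{and}\qquad \delta_T:=\max_{p\in\Delta}\mathbb E\,\phi(w^\tau,p)-\mathbb E\,\phi(w^\tau,p^\tau).$$

The maximum is outside the expectation, both there and here. The output is *$(\epsilon,\delta)$-stationary in expectation* if $\mathbb E\|\bar g^\tau\|^2\le\epsilon^2$ and $\delta_T\le\delta$. In the unconstrained case, the true gradient $g_w^\tau=\nabla_w\phi(w^\tau,p^\tau)$ takes the place of $\bar g^\tau$.

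Write $\phi^t:=\phi(w^t,p^t)$ and

$$\kappa:=\frac{\eta_w\tilde M}2,\qquad K:=\frac{\phi^1+B}{\eta_wT}+\frac{\eta_p}{\eta_w}\sqrt m\,B\hat G_p,\qquad \nu:=\mathbb E\|\hat g_w^\tau-g_w^\tau\|^2.$$

Lemma 1 gives $\nu\le\sigma_w^2$, but we postpone using this bound.

**Proposition 1.** *For every closed convex $W$ and all $\eta_w,\eta_p>0$,*

$$(1-\kappa)\,\mathbb E\|\bar g^\tau\|^2\le K+\nu, \tag{4}$$

$$\delta_T\le\frac1{2\eta_pT}+\frac{\eta_p\hat G_p^2}2. \tag{5}$$

#### 5.2.1 Unconstrained case ($W=\mathbb R^d$)

Without a projection, $\bar g^t=\hat g_w^t$, so unbiasedness gives $\mathbb E\|\bar g^\tau\|^2=\mathbb E\|g_w^\tau\|^2+\nu$. Subtracting $(1-\kappa)\nu$ from both sides of (4) leaves

$$(1-\kappa)\,\mathbb E\|g_w^\tau\|^2\le K+\kappa\nu. \tag{6}$$

The noise term is now proportional to the step size, so a fixed batch size suffices.

**Theorem 2.** *Let $W=\mathbb R^d$, $\beta\in(0,\frac12)$ and $T^\beta>\tilde M/2$. With $\eta_w=T^{-\beta}$ and $\eta_p=1/(\sqrt2\,\hat G_pT^{2\beta})$,*

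$$\mathbb E\|g_w^\tau\|^2\le\frac{\phi^1+B+\sqrt{m/2}\,B+\tilde M\sigma_w^2/2}{T^\beta-\tilde M/2},\qquad \delta_T\le\frac{\sqrt2\,\hat G_p}{T^{\min\{2\beta,1-2\beta\}}}.$$

The complexity is $O(\max\{\epsilon^{-2/\beta},\delta^{-1/\min\{2\beta,1-2\beta\}}\})$. At $\beta=2/5$ this is $O(\max\{\epsilon^{-5},\delta^{-5}\})$.

#### 5.2.2 Constrained case

For general $W$ we make $\nu$ small by enlarging the batch. Note that $\tilde\sigma_w^2:=C\sigma_w^2$ does not depend on $C$, and that $\hat G_p$ does not increase with $C$.

**Theorem 3.** *Let $W$ be closed and convex and let $\beta\in(0,1)$. With $\eta_w=1/(2\tilde M)$, $\eta_p=1/(\hat G_pT^\beta)$ and $C=\lceil T^\beta\rceil$,*

$$\mathbb E\|\bar g^\tau\|^2\le\frac{8\tilde M(\phi^1+B)}{3T}+\frac{8\tilde MB\sqrt m+4\tilde\sigma_w^2}{3T^\beta},\qquad \delta_T\le\frac{\hat G_p}2\Big(\frac1{T^{1-\beta}}+\frac1{T^\beta}\Big).$$

For fixed $D$ the run uses $O(T^{1+\beta})$ sample evaluations, so the complexity is $O(\max\{\epsilon^{-(2+2\beta)/\beta},\delta^{-(1+\beta)/\min\{\beta,1-\beta\}}\})$. At $\beta=2/3$ this is again $O(\max\{\epsilon^{-5},\delta^{-5}\})$.

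### 5.3 Comparison to the original statements

Theorems 1–3 correspond to Theorems 1–3 of Collins et al. [2020a] and give the same complexities for every $\beta$. Our $\tilde M$ equals theirs. Our $\sigma_w$ and $\hat G_w$ are no larger than those derived in their Appendix C, and two coefficients in Theorem 2 are smaller. We do not use their assumptions on the mean and variance of the sample Hessians, and Theorem 3 does not need $W$ to be compact.

We depart from the printed statements in two places.

**The value of $\hat G_p$.** In both papers $\hat G_p^2$ serves as a bound on $\mathbb E\|\hat g_p\|^2$. The value $mB^2+m^2\sigma^2/(CD)$ in their Lemma 3 is not such a bound. If $\hat f_i\equiv B$, $\sigma=0$ and $C=1$, then $\|\hat g_p\|^2=m^2B^2$. Our value includes the missing term of order $m^2B^2/C$, as does that of Collins et al. [2020b]. This changes the dependence on $m$ but not on $\epsilon$ or $\delta$.

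**The parameters in Theorem 3.** The original statement has $\eta_p$ of order $T^{-1/2}$ and recommends $\beta=3/4$. These choices do not yield the stated rates from its Proposition 2. Following Collins et al. [2020b], we take $\eta_p$ of order $T^{-\beta}$ and $\beta=2/3$. With $\gamma=\min\{\beta,1-\beta\}$, our bound on $\delta_T$ is at most $\hat G_p/T^\gamma$, the order that the stated complexity requires. It is at most the printed $\hat G_p/\sqrt{2T^\gamma}$ once $T^\gamma\ge2$. Proposition 1 covers every other choice of step sizes.

## A Proof of Lemma 1

Fix $i$. The map $A(w):=w-\alpha\nabla\hat f_i(w,\theta)$ has the symmetric Jacobian $J(w):=I-\alpha\nabla^2\hat f_i(w,\theta)$. Since $\|J\|\le a$, the map $A$ is $a$-Lipschitz.

Clearly $|F_i|\le B$. The gradient of $f_i\circ A$ is bounded by $aL$, so we may differentiate under the expectation along $W$ to get $\nabla F_i(w)=\mathbb E[J(w)\nabla f_i(A(w))]$. Also $\nabla f_i$ is $M$-Lipschitz on $U$, being an average of $M$-Lipschitz maps. Hence

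$$\|\nabla F_i(u)-\nabla F_i(v)\|\le\mathbb E\big[aM\|A(u)-A(v)\|+L\|J(u)-J(v)\|\big]\le\tilde M\|u-v\|.$$

For the moments, let $Y$ be any random vector with $\|\mathbb EY\|\le b$ and $\mathbb E\|Y\|^2\le b^2+s^2$. Let $\bar Y$ be the average of $D$ independent copies of $Y$, and let $\chi$ be an independent Bernoulli variable with mean $1/m$. Then $m\chi\bar Y$ has mean $\mathbb EY$ and variance

$$m\,\mathbb E\|\bar Y\|^2-\|\mathbb EY\|^2=(m-1)\|\mathbb EY\|^2+\frac mD\operatorname{Var}Y.$$

An average of $C$ independent copies of $m\chi\bar Y$ therefore has mean $\mathbb EY$, variance at most $V(b,s)$, and second moment at most $b^2+V(b,s)$.

By (2), both $\hat F_i(w)$ and $\nabla\hat F_i(w)$ are distributed as such an average. Integrating first over $\theta'$ and then over $\theta$ gives the following values.

| Estimator | $Y$ | $\mathbb EY$ | $(b,s)$ |
|---|---|---|---|
| $\hat F_i(w)$ | $\hat f_i(A(w),\theta')$ | $F_i(w)$ | $(B,\sigma)$ |
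| $\nabla\hat F_i(w)$ | $J(w)\nabla\hat f_i(A(w),\theta')$ | $\nabla F_i(w)$ | $(aL,a\sigma_R)$ |

Thus $\hat g_p$ and $\hat g_w$ are unbiased. Summing the second moments in the first row over $i$ bounds $\mathbb E\|\hat g_p\|^2$. Since $\|\cdot\|^2$ is convex, the convex combination $\hat g_w=\sum_ip_i\nabla\hat F_i(w)$ inherits the variance and second moment bounds of the second row. ∎

## B Proof of Lemma 2

We use two standard properties of $\Pi_X$. It is nonexpansive, and $\langle y-\Pi_Xy,\,x-\Pi_Xy\rangle\le0$ for all $y$ and all $x\in X$. We also use that $\mathbb E\langle\xi^t,z\rangle=0$ whenever $z$ is square integrable and determined by the past.

(a) Nonexpansiveness gives $\|x^{t+1}-u\|\le\|x^t-\eta\hat g^t-u\|$, that is,

$$2\eta\langle\hat g^t,x^t-u\rangle\le\|x^t-u\|^2-\|x^{t+1}-u\|^2+\eta^2\|\hat g^t\|^2.$$

Sum over $t$, divide by $2\eta T$ and take expectations. This produces the first two terms of (3). Replacing $\hat g^t$ by $g^t$ on the left adds

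$$\frac1T\,\mathbb E\sum_t\langle\xi^t,u-x^t\rangle=\frac1T\,\mathbb E\Big\langle\sum_t\xi^t,\ u-\mathbb Eu\Big\rangle\le\frac1T\sqrt{TG^2\operatorname{Var}u}.$$

The last step is Cauchy–Schwarz, since the $\xi^t$ are orthogonal in $L^2$ and $\mathbb E\|\xi^t\|^2\le G^2$.

(b) The second property, with $y=x^t-\eta\hat g^t$ and $x=x^t$, gives

$$\|\bar g^t\|^2\le\langle\hat g^t,\bar g^t\rangle=\langle g^t,\bar g^t\rangle+\langle\xi^t,\bar g^t\rangle.$$

The noiseless step $z:=(x^t-\Pi_X(x^t-\eta g^t))/\eta$ is determined by the past, and $\|\bar g^t-z\|\le\|\xi^t\|$ by nonexpansiveness. So $\mathbb E\langle\xi^t,\bar g^t\rangle=\mathbb E\langle\xi^t,\bar g^t-z\rangle\le\mathbb E\|\xi^t\|^2$. ∎

## C Proof of Theorem 1

Let $u$ minimize $\phi(\cdot,\bar p)$ over $W$ and let $q$ maximize $\phi(\bar w,\cdot)$ over $\Delta$. Take the optimizers of least norm, so that the choice is measurable. By convexity in $w$ and linearity in $p$,

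$$\phi(\bar w,q)-\phi(u,\bar p)\le\frac1T\sum_t\big[\phi(w^t,q)-\phi(u,p^t)\big]\le\frac1T\sum_t\langle g_w^t,w^t-u\rangle+\frac1T\sum_t\langle-g_p^t,p^t-q\rangle.$$

If $X$ lies in a ball of radius $R$, then its diameter is at most $2R$ and any random point of $X$ has variance at most $R^2$. With $\eta=2R/(G\sqrt T)$, each of the three terms in (3) is then at most $RG/\sqrt T$. Apply this to the two sums with $(R,G)=(R_W,\hat G_w)$ and $(R,G)=(1,\hat G_p)$. ∎

## D Proof of Proposition 1

Update $w$ first and $p$ second. The function $\phi(\cdot,p^t)$ has an $\tilde M$-Lipschitz gradient, $\|F\|\le\sqrt mB$, and $\|p^{t+1}-p^t\|\le\eta_p\|\hat g_p^t\|$. Therefore

$$\begin{aligned}\phi^{t+1}-\phi^t&=\phi(w^{t+1},p^t)-\phi(w^t,p^t)+\langle F(w^{t+1}),p^{t+1}-p^t\rangle\\&\le-\eta_w\langle g_w^t,\bar g^t\rangle+\kappa\eta_w\|\bar g^t\|^2+\eta_p\sqrt m\,B\|\hat g_p^t\|.\end{aligned}$$

Take expectations and apply Lemma 2(b):

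$$(1-\kappa)\,\mathbb E\|\bar g^t\|^2\le\frac{\mathbb E[\phi^t-\phi^{t+1}]}{\eta_w}+\frac{\eta_p}{\eta_w}\sqrt m\,B\hat G_p+\mathbb E\|\hat g_w^t-g_w^t\|^2.$$

Averaging over $t\in[T]$ and using $\phi^{T+1}\ge-B$ gives (4).

For (5), fix $p\in\Delta$ and note that $\phi(w^t,p)-\phi^t=\langle-g_p^t,p^t-p\rangle$. Apply (3) with $u=p$. Here $\operatorname{Var}u=0$ and $\|p^1-p\|^2=\|p\|^2-1/m\le1$. Maximizing over $p$ gives (5). ∎

## E Proofs of Theorems 2 and 3

For Theorem 2, multiply (6) by $1/\eta_w=T^\beta$ and use $\nu\le\sigma_w^2$:

$$\big(T^\beta-\tilde M/2\big)\,\mathbb E\|g_w^\tau\|^2\le(\phi^1+B)\,T^{2\beta-1}+\sqrt{m/2}\,B+\tilde M\sigma_w^2/2.$$

The first claim follows because $\phi^1+B\ge0$ and $T^{2\beta-1}\le1$. The second follows from (5), which reads $\delta_T\le\frac{\hat G_p}{\sqrt2}\big(T^{2\beta-1}+\frac12T^{-2\beta}\big)$.

For Theorem 3, we have

$$\kappa=\frac14,\qquad K=\frac{2\tilde M(\phi^1+B)}T+\frac{2\tilde MB\sqrt m}{T^\beta},\qquad \nu\le\frac{\tilde\sigma_w^2}{T^\beta}.$$

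The two claims are then (4) and (5). ∎
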